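# A Sharp Quadratic Bound for the Mixing of Generalized Wang–Landau Weights

Claude

*Autonomous unpublished manuscript*

The generalized Wang–Landau algorithm learns a trial distribution that depends on a parameter $\rho$ but not on the proposal. We determine how well such a distribution can be guaranteed to mix when the proposal is reversible for the base measure. The benchmark is any monotone reweighting of the energy that covers both the base measure and the lowest subregion. If such a reweighting has relaxation time $\tau$, then the limiting chain for $\rho=1$ has relaxation time $O(\tau^2)$, with a constant depending only on the coverage. No energy weighting chosen independently of the proposal achieves an exponent below 2. It follows that, with a suitable partition and working function, the limiting chain for $\rho=1$ mixes in polynomial time whenever parallel tempering does so on a polynomially long ladder of overlapping distributions. With a constant working function, every other fixed $\rho$ can be exponentially slower than tempering. On finite spaces we also give a polynomial finite-time bound for the adaptive algorithm with $\rho=1$.

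KEY WORDS: $1/k$-ensemble sampling; Lower bound; Markov chain Monte Carlo; Parallel tempering; Spectral gap; Wang–Landau algorithm.

## 1. INTRODUCTION

Let $\lambda$ be a probability measure on a sample space $\mathcal X$, such as a prior or a uniform distribution, and let $H$ be an energy function that is bounded below. Monte Carlo integration and optimization are both concerned with the densities

$$\mu_\beta(x)=e^{-\beta H(x)}/Z(\beta),\qquad x\in\mathcal X, \tag{1}$$

at large $\beta$. All densities are taken with respect to $\lambda$.

Throughout, a *proposal* is a Markov kernel $T$ that is reversible for $\lambda$ and holds with probability at least $1/2$. For uniform $\lambda$, reversibility means symmetry. For a positive integrable function $\varphi$, put

$$V_\varphi(f)=\min_c\int (f-c)^2\varphi\,d\lambda,$$

$$\mathcal E_\varphi(f)=\frac12\iint\min\{\varphi(x),\varphi(y)\}\,(f(x)-f(y))^2\,T(x,dy)\,\lambda(dx).$$

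The *relaxation time* $\tau(\varphi)$ is the least constant such that $V_\varphi\le\tau(\varphi)\,\mathcal E_\varphi$. It is the inverse spectral gap of the Metropolis chain with target proportional to $\varphi$, and it is at least 1.

When $\tau(\mu_\beta)$ is large, one usually connects the low energies to the high ones, either by a ladder of temperatures or by a reweighted trial distribution. The generalized Wang–Landau (GWL) algorithm of Liang (2005) takes the second route. Liang proved consistency of its weights under exact sampling, found numerically that it can outperform parallel tempering in optimization, and recommended the parameter value $\rho=0$ for estimation. The limiting weights, however, make no reference to $T$. How much mixing speed can this cost, and could another rule for the weights cost less?

We show that the cost is a square. For $\rho=1$, the limiting relaxation time is at most quadratic in that of any monotone trial distribution covering both ends of the energy range (Theorem 2). No energy weighting chosen independently of $T$ has a smaller exponent (Theorem 1). A comparison with parallel tempering follows for overlapping ladders. With a constant working function, that comparison fails exponentially for every $\rho\ne1$, including the flat histogram $\rho=0$ (Theorem 3).

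Section 2 reviews the algorithms and earlier results. Section 3 states the two bounds, and Section 4 describes the example behind the square. Section 5 treats parallel tempering, and Section 6 treats the adaptive algorithm on finite spaces. Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2. REWEIGHTING AND TEMPERING ALGORITHMS: A LITERATURE REVIEW

### 2.1 The Generalized Wang–Landau Algorithm

Divide $\mathcal X$ into subregions of positive measure,

$$E_1=\{H\le u_1\},\quad E_2=\{u_1<H\le u_2\},\quad\ldots,\quad E_m=\{H>u_{m-1}\},$$

and let $I(x)$ be the index of the subregion containing $x$. We take the *working function* $\psi$ to be a positive nonincreasing function of $H$ with $\int\psi\,d\lambda=1$. For $\rho\ge0$, the algorithm estimates

$$g_i=\sum_{j\le i}\rho^{\,i-j}\int_{E_j}\psi\,d\lambda. \tag{2}$$

Starting from $\hat g_1=\cdots=\hat g_m=1$, it repeats two steps:

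a. Make one Metropolis move with target proportional to $\psi(x)/\hat g_{I(x)}$.

b. If the resulting state lies in $E_j$, add $\delta\rho^{\,i-j}\hat g_j$ to $\hat g_i$, simultaneously for all $i\ge j$.

We call the Metropolis chain for $\psi/g_I$ the *limiting chain* and write $\tau_\rho$ for its relaxation time.

The case $\rho=0$ extends the algorithm of Wang and Landau (2001). Its long-run behavior has been studied by Jacob and Ryder (2014) and by Fort et al. (2015). Harris and Kolmogorov (2020) noted the shortage of quantitative accuracy bounds for it, and gave different estimators that assume access to samples from (1).

### 2.2 $1/k$-Ensemble Sampling

For $\rho=1$ and $\psi\equiv1$, the limit is the $1/k$ ensemble of Hesselbo and Stinchcombe (1995); see also Liang (2004). Hesselbo and Stinchcombe observed that, up to a logarithmic factor, it gives each state at least the probability given by any monotone ensemble. This is the upper inequality in (3) below. It controls importance weights, but it does not control mixing, because raising the weight of a state can turn it into a trap.

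### 2.3 Parallel Tempering

Parallel tempering (Geyer 1991) keeps one replica at each of $0=\beta_0<\cdots<\beta_r$, where $r\ge1$. Write $\mu_j=\mu_{\beta_j}$. We use the reversible version. With probability $1/2$, a uniformly chosen replica makes a Metropolis move. Otherwise, a uniformly chosen adjacent pair attempts a Metropolis exchange. Let $\tau_{\rm PT}$ be the relaxation time of this chain, and set

$$\kappa=\min_{j<r}\int\min(\mu_j,\mu_{j+1})\,d\lambda,\qquad \bar\mu=\frac1{r+1}\sum_{j=0}^r\mu_j .$$

The closest earlier comparisons are those of Zheng (2003), from parallel to simulated tempering, and of Madras and Piccioni (1999), from simulated tempering to the mixture $\bar\mu$. Both remain within the tempered family. Woodard, Schmidler, and Huber (2009) gave sufficient conditions for fast tempering. Bhatnagar and Randall (2004) showed that a first-order transition can make it exponentially slow. We know of no earlier general bound on the relaxation time of the $1/k$ ensemble in terms of that of tempering.

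## 3. A LOWER BOUND AND A MATCHING UPPER BOUND

A probability density $\pi(x)=\psi(x)v_{I(x)}$ is called an *$a$-bridge*, for $a>0$, if

$$v_1\ge\cdots\ge v_m,\qquad \min_i v_i\ge a,\qquad \pi(E_1)\ge a .$$

Thus a bridge favors low energy, dominates $a\psi$, and gives mass at least $a$ to the lowest subregion. It may be tailored to the proposal, and it may give the intermediate subregions arbitrarily little mass.

**Theorem 1.** In both parts, $\psi\equiv1$ and the subregions are the energy levels.

(a) Let $0<\gamma<2$. There is $c>0$ such that, for all large $h$, some system $(\mathcal X,\lambda,H)$ with $2(h+1)$ states, each of mass at least $2^{-h-2}$, has the following property. For every positive density $\pi$ that is a function of $H$, there are a proposal $T$ and a $|\mathcal X|^{-1}$-bridge $\pi'$ with

$$\tau(\pi)\ge e^{ch}\,\tau(\pi')^{\gamma}.$$

(b) Drop monotonicity from the definition of a bridge. For $h\ge2$, some system with $2(2h+1)$ states, each of mass at least $2^{-h-3}$, then has the following property. For every such $\pi$, there are a proposal $T$ and a $|\mathcal X|^{-1}$-bridge $\pi'$ with $\tau(\pi)\ge2^{h/2}$ and $\tau(\pi')\le16|\mathcal X|^2$.

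The density $\pi$ may be chosen with full knowledge of $\lambda$ and $H$. The theorem therefore covers every $\rho$, every energy partition, and every positive working function of the energy. Part (a) excludes exponents below 2 even if polynomial factors in $m$, $1/a$, and $\log(1/\min_x\lambda\{x\})$ are allowed. Part (b) excludes every polynomial guarantee against nonmonotone competitors.

**Theorem 2.** Let $\rho=1$, and let the sample space and proposal be arbitrary. Every $a$-bridge $\pi=\psi v_I$ satisfies

$$\frac{a}{4\tau(\pi)}\le v_i\,g_i\le1,\qquad i=1,\ldots,m. \tag{3}$$

Consequently,

$$\tau_1\le\frac4a\,\tau(\pi)^2 . \tag{4}$$

The lower inequality in (3) is the main observation. A bridge can mix quickly only if its weights are already close to $1/g_i$. The $1/k$ weights are thus forced, up to the factor $4\tau(\pi)/a$.

## 4. AN ILLUSTRATIVE EXAMPLE

For $h\ge2$, take two states at each of $h+1$ levels:

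$$\mathcal X=\{0,\ldots,h\}\times\{+,-\},\qquad \lambda(i,\pm)\propto2^i,\qquad H(i,\pm)=\begin{cases}0,&i=0,\\1+i/h^2,&i\ge1.\end{cases} \tag{5}$$

Given a tree on $\mathcal X$ with degrees at most 4 and edge factors $c_e\in(0,1]$, define a proposal by

$$T(x,y)=\frac{c_e}{8}\min\Big\{1,\frac{\lambda(y)}{\lambda(x)}\Big\}\quad\text{for each edge } e=\{x,y\}, \tag{6}$$

with the remaining probability assigned to holding. Edge factors equal 1 unless stated otherwise. An edge joining the two states of one level is called a *rung*.

The *trap tree* consists of the path $(0,+),\ldots,(h,+)$, all rungs except the one at level 1, and an edge from $(1,-)$ to $(h,+)$ with factor $2^{-h}$.

A trial density that is flat on levels $1,\ldots,h$ faces two separate delays of order $2^h$: finding the ground level, and leaving $(1,-)$. The $1/k$ weights remove the first delay by favoring level 1 over level $h$ by a factor of order $2^h$. The same factor then multiplies the second delay, giving order $4^h$. The trap is not a negligible set, since it has $1/k$ probability of order $1/h$.

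**Proposition 1.** For (5) with the trap tree, $\psi\equiv1$, and the levels as subregions, $\tau_1\ge4^h/(h+1)$. The ladder $\beta_j=j\log2$, $0\le j\le h+1$, has $\kappa\ge1/4$, $\mu_r(E_1)\ge1/2$, and $\tau_{\rm PT}=O(h^22^h)$.

## 5. COMPARISON WITH PARALLEL TEMPERING

**Corollary 1.** Let $u_1$ be a median of $H$ under $\mu_r$, and take

$$\psi\propto\exp\{\beta_r\max(u_1-H,0)\}.$$

Suppose that $H$ varies by at most $1/\beta_r$ on each of $E_2,\ldots,E_m$. For $E_m$, one may assume $\lambda(E_m)\le1/2$ instead. Then, with the same proposal in both methods,

$$\tau_1\le64\,(r+1)^6\,\kappa^{-2}\,\tau_{\rm PT}^2 .$$

This holds on continuous as well as discrete spaces. The width condition is essentially the partition rule suggested by Liang (2005, sec. 7). Proposition 1 shows that the square is necessary.

By the *discrete setting* we mean that $\mathcal X$ is finite, $\psi\equiv1$, the subregions are the energy levels $u_1<\cdots<u_m$, and $\mu_r(E_1)\ge1/2$. The hypotheses of Corollary 1 then hold automatically. In this setting, $\rho=1$ is the only fixed value with a polynomial guarantee.

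**Theorem 3.** For every fixed $\rho\ge0$ with $\rho\ne1$, there is $c>0$ with the following property. For all large $h$, there are a system with $h+1$ levels and uniform $\lambda$, a proposal, and a ladder, in the discrete setting, such that

$$r=1,\qquad \kappa\ge\frac1{2h+1},\qquad \tau_{\rm PT}=O(h^3),\qquad \tau_\rho\ge e^{ch}.$$

We can also identify what separates $\rho=1$ from the tempered mixture. In the discrete setting with $\rho=1$, let

$$R=\max_i\,\min_j\ \frac{Z(\beta_j)\,e^{\beta_ju_i}}{g_i}.$$

This is the largest factor by which the best Chernoff bound on the ladder overestimates $\lambda(H\le u_i)$. On a fine ladder, an exponentially large $R$ is the usual signature of a first-order transition.

**Corollary 2.** In the discrete setting,

$$R\le8(r+1)\,\tau(\bar\mu),\qquad \tau_1\le8(r+1)\,\tau(\bar\mu)^2,\qquad \tau(\bar\mu)\le(r+1)\,R\,\tau_1 .$$

For a ladder of polynomial length, $\tau(\bar\mu)$ is therefore polynomial if and only if both $\tau_1$ and $R$ are.

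The advantage of $\rho=1$ can be exponential. On $\{0,1\}^n$ with uniform $\lambda$ and single-coordinate proposals, let $H(0)=0$ and $H(x)=1+|x|/n^2$ otherwise, where $|x|$ counts the ones. Then $\tau_1$ is polynomial in $n$, whereas every ladder in the discrete setting satisfies, for $n\ge4$,

$$\tau_{\rm PT}\ge\frac{\kappa\,e^{n/8}}{16\,r(r+1)}. \tag{7}$$

## 6. USE OF THE BOUNDS IN MONTE CARLO INTEGRATION

The preceding results concern the limiting chain. On finite spaces, its relaxation time also controls the learning of the weights. No assumption is needed on the chains encountered along the way.

**Theorem 4.** Let $\mathcal X$ be finite, $\rho=1$, $\tau_1\le t<\infty$, and $\epsilon,\alpha\in(0,1)$. Put

$$L=1-\log\min_x\big(\psi(x)\lambda\{x\}\big),\qquad G=2m\,[L+\log(2/\epsilon)].$$

There are a constant modification factor $\delta$ and a run length

$$K=O\big(t^2\epsilon^{-4}G^5\,[G+\log(t/\alpha)]\big),$$

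both given in (A.5), with the following property. From any initial state, after $K$ iterations of steps a and b, with probability at least $1-\alpha$ there is $M>0$ such that

$$(1-\epsilon)Mg_i\le\hat g_i\le Mg_i\qquad\text{for all } i.$$

Since $g_m=1$, the ratios $\hat g_i/\hat g_m$ estimate all the $g_i$ to small relative error. The proof covers the one-step algorithm and does not assume exact sampling.

As an application, let $\lambda$ be uniform on the bases of a rank-$k$ matroid with $n$ elements. Let $H$ be the sum of integer element weights in $[0,W]$, where $W\ge1$. With probability $1/2$, propose replacing a uniform element of the current base by a uniform element of the ground set, and hold if the result is not a base.

Anari et al. (2019) proved that the heat-bath basis-exchange walk has spectral gap at least $1/k$ for every distribution proportional to a product of positive element weights. Its off-diagonal probabilities are at most $2n$ times the Metropolis ones, so $\tau(\mu_\beta)\le2nk$ for all $\beta$. The ladder $\beta_j=j/(nW)$, $0\le j\le n^2W$, has $\kappa\ge1/e$ and gives the discrete setting.

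By (A.2), Corollary 1, and Theorem 4, a single GWL run therefore estimates the fraction of bases of weight at most $u$, for every attained $u$, to relative error $O(\epsilon)$. The number of iterations is polynomial in $n$, $W$, $1/\epsilon$, and $\log(1/\alpha)$.

## 7. DISCUSSION

Among energy weightings that ignore the proposal, the GWL weights with $\rho=1$ have the best possible worst-case exponent against monotone bridges. A better exponent requires weights that depend on the dynamics, as in the feedback method of Trebst, Huse, and Troyer (2004), or on more than the energy.

The distinguished value of $\rho$ depends on the working function. Suppose the subregions are consecutive integer energy levels. Substitution in (2) shows that $\psi\propto e^{-\beta H}$ with parameter $\rho$ has the same limit as $\psi\equiv1$ with parameter $\rho e^\beta$. The $1/k$ ensemble then corresponds to $\rho=e^{-\beta}$.

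The results have several limits. The upper bounds use reversibility of $T$ for $\lambda$, which excludes general gradient and cluster proposals. The lower bounds concern fixed weights, so they do not rule out transient benefits of a large $\delta$ in optimization. The example for $\rho<1$ uses rare high-energy levels, which matter for estimating all the weights but not for minimizing $H$. Finally, Theorem 4 needs an upper bound on $\tau_1$ to set $\delta$, and we do not claim that its exponents are optimal.

## APPENDIX: PROOFS

We use three standard facts. First, $V_\varphi$ and $\mathcal E_\varphi$ are monotone and homogeneous in $\varphi$. This gives the perturbation bound of Holley and Stroock (1987):

$$c\varphi\le\varphi'\le cD\varphi\ \text{ for some } c>0\quad\Longrightarrow\quad\tau(\varphi')\le D\,\tau(\varphi). \tag{A.1}$$

Second, tensorization of variance gives, on discarding the exchange moves,

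$$\tau_{\rm PT}\le2(r+1)\max_j\tau(\mu_j). \tag{A.2}$$

Third, suppose a reversible chain with stationary law $\pi$ moves on a tree. Let $Q(e)$ be the stationary flow along $e$, let $A_e$ be either component left by deleting $e$, and put $b_e=\pi(A_e)\pi(A_e^c)/Q(e)$. Then

$$\max_e b_e\le\tau(\pi)\le|\mathcal X|\max_e b_e. \tag{A.3}$$

The lower bound uses the indicator of $A_e$. The upper bound is Cauchy–Schwarz along paths (Sinclair 1992). For the proposal (6) and a density $v$,

$$Q(e)=\frac{c_e}{8}\min\{\lambda(x),\lambda(y)\}\min\{v(x),v(y)\}.$$

### Proof of Theorem 1

(a) Use the system (5). Let $q_i$ be the $\pi$-probability of level $i$, and put $\theta=2^{-(2-\gamma)h/2}$.

*Case 1: $q_j\le\theta$ for some $j$.* Take the two paths $(0,\pm),\ldots,(h,\pm)$, joined only by the rung at level $j$. That rung has flow $q_j/16$ and separates two sets of probability $1/2$. Hence $\tau(\pi)\ge4/\theta$.

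Let $\pi'$ give equal probability to all states. Its density $1/(|\mathcal X|\lambda(x))$ is a $|\mathcal X|^{-1}$-bridge. Every edge has flow at least $1/(16|\mathcal X|)$, so $\tau(\pi')\le4|\mathcal X|^2$ by (A.3).

*Case 2: $q_j>\theta$ for all $j$.* Take the trap tree. The density of $\pi$ at level $h$ is $q_h/(2\lambda(h,+))$. The edge leaving $(1,-)$ therefore has flow at most

$$\frac{2^{-h}}8\cdot2^{1-h}\cdot\frac{q_h}2\le\frac{4^{-h}}8 .$$

The state $(1,-)$ has probability $q_1/2\le1/2$, so

$$\tau(\pi)\ge2q_14^h. \tag{A.4}$$

Now let $v'$ be any density that is a nonincreasing function of the level and varies by a factor of at most 4 on levels $1,\ldots,h$. The ground rung has $b_e\le8$. For any other edge $e=\{x,y\}$, take $A_e$ to be the side containing no ground state. Then

$$b_e\le\frac{32\,\lambda(A_e)}{c_e\min\{\lambda(x),\lambda(y)\}}.$$

The right side is $32\cdot2^h$ for the trap edge and at most $32\cdot2^{h+2}$ otherwise. Thus $\tau(v')\le128|\mathcal X|2^h$. In particular, this applies to the equal mixture $\pi'$ of $\lambda$ and $\lambda(\cdot\mid E_1)$, which is a $1/2$-bridge.

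In both cases, $\tau(\pi)/\tau(\pi')^\gamma$ is at least $2^{(2-\gamma)h/2}$ divided by a fixed polynomial in $h$. This proves (a).

(b) Let $\mathcal X=\{0,\ldots,2h\}\times\{+,-\}$, $H(i,\pm)=i$, and $\lambda(i,\pm)\propto2^{\min(i,2h-i)}$. Put $\theta=2^{-h/2}$. If some $q_j\le\theta$, the argument of Case 1 applies, since $\pi'$ need not be monotone.

Otherwise, take the path $(0,+),\ldots,(2h-1,+)$, all rungs, and an edge from $(2h,+)$ to $(h,+)$. Under $\pi$, the last edge has flow at most $2^{-h}/16$, and both of its sides have probability at least $\theta$. Hence $\tau(\pi)\ge8\theta2^h\ge2^{h/2}$.

Let $\pi'$ have density proportional to $2^{-\min(i,h)}$. Before normalization, a state at level $i$ has mass $\min(1,2^{h-i})$, so $\pi'$ is a $|\mathcal X|^{-1}$-bridge. Edges within levels $0,\ldots,h$ have unnormalized flow at least $1/16$, which gives $b_e\le16|\mathcal X|$. An edge whose higher endpoint is at level $i>h$ has unnormalized flow $2^{h-i}/8$ and cuts off mass at most $4\cdot2^{h-i}$, which gives $b_e\le32$. Now apply (A.3). $\square$

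### Proof of Proposition 1

For $\rho=1$, the level probabilities are proportional to $2^i/(2^{i+1}-1)\in[1/2,1]$. Thus $q_1\ge1/(2h+2)$, and (A.4) gives the bound on $\tau_1$.

Each $\mu_j$ varies by a factor of at most 4 on levels $1,\ldots,h$. The bound on $\tau(v')$ above and (A.2) give $\tau_{\rm PT}=O(h^22^h)$. Since $0\le H\le2$, we have $\mu_{j+1}\ge\mu_j/4$, so $\kappa\ge1/4$. At $\beta_r$, the ground level has unnormalized mass 2, and the other levels have total mass less than 2. $\square$

### Proof of Theorem 2

Monotonicity gives $v_ig_i\le\pi(I\le i)\le1$. Also, $v_1g_1=\pi(E_1)\ge a$.

Let $i\ge2$ and $S=\{I<i\}$. If $g_{i-1}>1/2$, then $v_ig_i\ge a/2$. Otherwise, $\pi(S)\ge a$ and $\pi(S^c)\ge a(1-g_{i-1})\ge a/2$. It follows that

$$V_\pi(\mathbf 1_S)=\pi(S)\pi(S^c)\ge a/4 .$$

For $x\in S$ and $y\notin S$, monotonicity of $\psi$ and $v$ gives $\pi(y)\le\psi(x)v_i$. By reversibility of $T$,

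$$\mathcal E_\pi(\mathbf 1_S)\le\int_S\psi(x)\,v_i\,T(x,S^c)\,\lambda(dx)\le v_i\,g_{i-1}\le v_i\,g_i .$$

Thus $a/4\le\tau(\pi)v_ig_i$. Since $\tau(\pi)\ge1$, (3) holds in all cases. It says that $\pi\le\psi/g_I\le(4\tau(\pi)/a)\,\pi$, so (4) follows from (A.1). $\square$

### Proof of Corollary 1

We first show that

$$\tau(\bar\mu)\le r\,\tau_{\rm PT}/\kappa .$$

This step is a version of the comparisons of Zheng (2003) and Madras and Piccioni (1999).

For bounded $f$, let $m_j$ and $V_j$ be its mean and variance under $\mu_j$. The function $\sum_jf(x_j)$ is unchanged by exchanges. Using it as a test function for parallel tempering gives

$$\sum_jV_j\le\frac{\tau_{\rm PT}}{2(r+1)}\sum_j\mathcal E_{\mu_j}(f)\le\frac{\tau_{\rm PT}}2\,\mathcal E_{\bar\mu}(f).$$

Integrating $(m_j-m_{j+1})^2\le2(f-m_j)^2+2(f-m_{j+1})^2$ against $\min(\mu_j,\mu_{j+1})$ gives

$$\kappa(m_j-m_{j+1})^2\le2(V_j+V_{j+1}).$$

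The variance of $m_j$, for uniform $j$, is at most a quarter of its squared range. By Cauchy–Schwarz, it is at most $(r/\kappa)\sum_jV_j$. Hence $V_{\bar\mu}(f)\le(2r/\kappa)\sum_jV_j$, which proves the claim.

Next we round $\bar\mu$ to a bridge. Regard the densities as functions of the energy, and put $D=2(r+1)$ and $w=\exp\{\beta_r\max(u_1-H,0)\}$. The ratio $\mu_j/\mu_r$ is nondecreasing in the energy and has $\mu_r$-mean 1. Because $u_1$ is a median, this ratio is at most 2 at energies up to $u_1$. On $E_1$ we have $\mu_r=\mu_r(u_1)w$, and so

$$\frac{\mu_r(u_1)\,w}{r+1}\le\bar\mu\le2\mu_r(u_1)\,w\qquad\text{on }E_1 .$$

Set $s_1=2\mu_r(u_1)$ and $s_i=\sup_{E_i}\bar\mu$ for $i\ge2$. These numbers are nonincreasing, and they are at least $1/(r+1)$ because $\mu_0=1$.

We claim that $\bar\mu\le ws_I\le D\bar\mu$. On $E_1$ this was just shown. On a later subregion of energy width at most $1/\beta_r$, the density $\bar\mu$ varies by a factor of at most $e<D$. If instead $\lambda(E_m)\le1/2$, monotonicity gives $1/(r+1)\le\bar\mu\le2$ on $E_m$. This proves the claim.

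Since $\int w\,d\lambda\ge1$ and $\int ws_I\,d\lambda\le D$, the density $\pi\propto ws_I$ satisfies $\pi\ge\psi/D^2$. It also satisfies $\pi(E_1)\ge\bar\mu(E_1)/D\ge1/D^2$. So $\pi$ is a $D^{-2}$-bridge, and $\tau(\pi)\le D\tau(\bar\mu)$ by (A.1). Theorem 2 gives $\tau_1\le4D^4(r\tau_{\rm PT}/\kappa)^2$. $\square$

### Proof of Theorem 3

*Case $\rho>1$.* Let $\mathcal X=\{-h,\ldots,h\}$ and $H(x)=h-|x|$, and propose each neighbor with probability $1/4$. Since $g_{h+1}\ge\rho^hg_1$, the limiting probability $p$ of the state 0 is at most $\min(\rho^{-h},1/3)$. The function $\operatorname{sign}(x)$ has variance $1-p$ and Dirichlet form at most $p/2$. Hence $\tau_\rho\ge\rho^h$.

Take $\beta_1=\log|\mathcal X|$. Then $\mu_1(E_1)\ge1/2$ and $\mu_1\le|\mathcal X|\mu_0$, so $\kappa\ge1/|\mathcal X|$. Also, $\tau(\mu_0)=O(h^2)$ by (A.3).

Draw $x,x'$ from $\mu_0$ and $y,y'$ from $\mu_1$, independently. For a function $F$ of two replicas, decompose $F(x,y)-F(x',y')$ along

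$$(x,y)\to(y',y)\to(y,y')\to(x',y').$$

Because $\mu_1\le|\mathcal X|\mu_0$, the first and third increments have mean square $O(|\mathcal X|\tau(\mu_0))$ times the tempering Dirichlet form of $F$. The second has mean square $O(|\mathcal X|)$ times that form, because

$$\mu_1(y)\mu_1(y')\le|\mathcal X|\min\{\mu_0(y')\mu_1(y),\ \mu_0(y)\mu_1(y')\}.$$

Therefore $\tau_{\rm PT}=O(h^3)$.

*Case $\rho<1$.* Let $b=\min(2,1/\rho)$, with $b=2$ if $\rho=0$, and let $N=\lfloor b^h\rfloor$. For large $h$ we have $N\ge h$. Take $N$ states of energy 0 and one state at each energy $1,\ldots,h$. With probability $1/2$, propose a uniformly chosen state.

For $\beta_1=1$, both tempered densities are at most 2, and both are at least 1 on $E_1$. Thus $\kappa\ge1/2$ and $\mu_1(E_1)\ge1/2$. Each Metropolis kernel dominates a quarter of its stationary law, so $\tau_{\rm PT}\le16$ by (A.2).

Rescale (2) to counting measure. Then $g_1=N$ and $g_{h+1}\le\rho^hN+h\le h+1$. Under the weights $1/g_I$, the set $E_1$ has mass 1 and its complement has mass at least $1/(h+1)$. The flow between them is at most $h/(2N)$. Testing with $\mathbf 1_{E_1}$ gives $\tau_\rho\ge2N/(h(h+2))$. $\square$

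### Proof of Corollary 2 and of (7)

In the discrete setting, $\bar\mu$ is a bridge with $a=1/(2r+2)$, and

$$1/R=\min_i\Big(g_i\max_j\mu_j(u_i)\Big).$$

The first two inequalities of the corollary follow from (3) and (4). The third follows from (A.1), because $1/((r+1)R)\le g_i\,\bar\mu(u_i)\le1$.

In the hypercube example, $\tau_1$ depends only on the ordering of the levels. It is therefore the same as for the energy $|x|$. For that energy the coordinates are independent and $\tau(\mu_\beta)\le2n$. The ladder $\beta_j=j/n$, $0\le j\le n^2$, gives the discrete setting with $\kappa\ge1/e$. By (A.2) and Corollary 1, $\tau_1$ is polynomial.

Return to the original energy, and consider the level $|x|=\lfloor n/4\rfloor$. There $u_i\ge1$, and Hoeffding's inequality gives $g_i\le e^{-n/8}$. For every $\beta\ge0$,

$$Z(\beta)e^{\beta u_i}\ge\max\{2^{-n}e^\beta,\ e^{-\beta/n}\}\ge1/2 .$$

Thus $R\ge e^{n/8}/2$. Combining this with $R\le8(r+1)\tau(\bar\mu)$ and $\tau(\bar\mu)\le r\tau_{\rm PT}/\kappa$ proves (7). $\square$

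### Proof of Theorem 4

Set

$$\eta=\frac{\epsilon}{8G},\quad \zeta=\frac{\eta^2}{64t},\quad N=\Big\lceil\frac G\zeta\Big\rceil,\quad B=\Big\lceil\frac{2G+\log(m^2N/\alpha)}{\zeta}\Big\rceil,\quad \delta=\frac\zeta B,\quad K=NB. \tag{A.5}$$

Then $G\le\delta K\le2G$, and $K$ has the stated order. Divide the run into $N$ blocks of length $B$.

The weights $\hat g_i$ are always nondecreasing in $i$. One iteration therefore multiplies each weight by a factor in $[1,1+\delta]$, and one block multiplies it by a factor in $[1,e^\zeta]$. Put $z_i=\hat g_i/g_i$ and $M=\max_iz_i$. We show that the differences $z_i-z_j$ change little relative to $M$, while $M$ grows.

*Step 1: an inequality valid for all weights.* Freeze $\hat g$ and $M$ at the start of a block. Put $\varphi=M\psi/\hat g_I$, so that $\varphi\ge\psi/g_I$. For a pair $i,j$, define

$$F(x)=\frac{\hat g_{I(x)}}M\left(\frac{\mathbf 1\{I(x)\le i\}}{g_i}-\frac{\mathbf 1\{I(x)\le j\}}{g_j}\right).$$

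Since $\hat g_I\le Mg_I$, we have $|F|\le1$.

Let $U_i$ be the probability measure with density $\psi\mathbf 1\{I\le i\}/g_i$. This density is at most $\psi/g_I$, and hence at most $\varphi$. Let $f$ satisfy $\int f^2\varphi\,d\lambda=1$, and write $\mathcal E=\mathcal E_\varphi(f)$. We have $V_{\psi/g_I}(f)\le t\,\mathcal E_{\psi/g_I}(f)\le t\mathcal E$. So there is a constant $c$ with $\|f-c\|_{L^2(U_l)}\le\sqrt{t\mathcal E}$ for every $l$.

The norms of $f$ in $L^2(U_i)$ and $L^2(U_j)$ thus differ by at most $2\sqrt{t\mathcal E}$, and each is at most 1. Consequently,

$$\int Ff^2\varphi\,d\lambda=U_i(f^2)-U_j(f^2)\le4\sqrt{t\mathcal E}. \tag{A.6}$$

*Step 2: concentration for the frozen chain.* We use the spectral method for Markov chain tail bounds (Lezaud 1998). Its use with inequalities of the type (A.6) follows Guillin et al. (2009).

Let $P$ be the Metropolis kernel for $\varphi$. It is positive semidefinite on $L^2(\varphi\,d\lambda)$ because it holds with probability at least $1/2$. Put $s=\eta/(16t)$. For $f$ of norm 1, (A.6) gives

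$$\langle f,e^{-sF}f\rangle\ge1-4s\sqrt{t\mathcal E}\ge1-\mathcal E-4s^2t=\langle f,Pf\rangle-4s^2t .$$

Also, $\langle f,e^{-sF}f\rangle\ge1/2$. Hence

$$\big\|e^{sF/2}Pe^{sF/2}\big\|=\sup_f\frac{\langle f,Pf\rangle}{\langle f,e^{-sF}f\rangle}\le1+8s^2t .$$

All weights lie in $[1,e^{2G}]$, so each state has stationary probability at least $e^{-2G-L}$. From any initial state $x$, the frozen chain therefore satisfies

$$E\exp\Big\{s\sum_{k=1}^BF(X_k)\Big\}=(Pe^{sF})^B\mathbf 1(x)\le\exp\{s+G+L/2+8s^2tB\}.$$

Since $s+L/2\le G$, Markov's inequality gives

$$\Pr\Big\{\sum_{k=1}^BF(X_k)>\eta B\Big\}\le e^{2G-2\zeta B}. \tag{A.7}$$

*Step 3: passage to the adaptive chain.* Within a block, each acceptance probability is within a factor $e^\zeta$ of its frozen value. Each holding probability exceeds its frozen value, which is at least $1/2$, by at most $\zeta/2$. Every path of length $B$ is therefore at most $e^{\zeta B}$ times as likely as under $P$.

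By (A.7) and a union bound, with probability at least

$$1-m^2Ne^{2G-\zeta B}\ge1-\alpha,$$

we have $\sum_kF(X_k)\le\eta B$ in every block and for every ordered pair $i,j$. Assume this event.

The change in $z_i-z_j$ over a block equals $\delta M\sum_k\theta_kF(X_k)$, where $\theta_k\in[1,e^\zeta]$ accounts for the growth of the visited weight within the block. This change is at most

$$\zeta M(\eta+e^\zeta-1)\le2\eta\zeta M .$$

Let $M_0$ and $M_K$ be the initial and final values of $M$. Because $M$ never decreases, at the end of the run

$$z_i-z_j\le M_0+4\eta GM_K=M_0+\frac\epsilon2M_K .$$

*Step 4: growth of $M$.* Initially $1\le z_i\le e^L$. Each iteration multiplies $\prod_iz_i$ by at least $1+\delta\ge e^{\delta/2}$. Therefore

$$M_K\ge e^{G/(2m)}=\frac{2e^L}\epsilon\ge\frac{2M_0}\epsilon .$$

It follows that $z_i-z_j\le\epsilon M_K$ for all $i,j$. This is the assertion with $M=M_K$. $\square$
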